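# A square root law for the influence of one observation in L₁ density estimation

Claude

*Autonomous unpublished manuscript*

**Summary.** A kernel estimate with a nonnegative kernel and a fixed smoothing factor moves by at most 2/n in L₁ when one observation is changed. We ask how much of this stability can be kept by an estimate that is tuned to a given class T of densities. Suppose that T has L₁ metric dimension at most D at all scales above ε, and that nε² ≥ D. We prove that there is an estimate whose expected L₁ error is at most C(dist(f,T) + ε) for every density f, and which moves by at most C√D/n when one observation of any data set is changed. The constant is absolute, and nothing else is assumed about T. The earlier general bounds known to us are at least linear in D. Parametric and nonparametric examples show that √D cannot be improved at this accuracy. If T is closed and totally bounded, the estimate can also be made to coincide with the kernel estimate off T, with probability tending to one exponentially fast. The proof establishes existence and does not give an efficient algorithm.

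*AMS subject classifications:* 62G07, 62G35, 62C20, 46B85.

*Key words:* Density estimation, influence, bounded differences, metric dimension, minimum distance estimate, reversible Markov chain, normal density.

## 1. Problem statement

Devroye (1989) asked for density estimates that are accurate on a small target class T and have the consistency and robustness of a nonparametric estimate elsewhere. His halo-based estimate uses a special estimate tₙ when it is within a distance qₙ of the kernel estimate gₙ, and uses gₙ otherwise. The analysis rests on the small fluctuations of the L₁ error of gₙ, which can be traced to a deterministic fact: no observation can move gₙ by more than 2/n.

The selected estimate does not inherit this property, since one observation can make it jump by about qₙ. Softening the edge of the halo removes that jump, but the special estimate remains a problem. For a general class, the known special estimates are built from tests on a net (Le Cam, 1973; Yatracos, 1985; Birgé, 2006). They are robust in the sense that their risk increases little under contamination. Yet one observation can move them by as much as their entire error.

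Is this instability necessary? Let us say that an estimate has influence γ if one observation can move it by at most 2γ/n. For a class of dimension D, we want the least influence that is compatible with the usual error bound √(D/n).

**We show that influence of order √D is enough for every class, and that no smaller order is enough for every class.** Thus an estimate with error bound ε can always be arranged so that no single observation moves it by more than a constant times ε/√n. This is how the mean of a bounded sample behaves. Here it holds without smoothness, convexity, likelihood ratio conditions or a parametrization, and for all data sets, however atypical.

Let us review what was available. For N candidate densities and accuracy α, averaging the minimum distance estimate over subsamples gives influence O(α⁻² log N). Averaging the output of the private selection rule of Bun, Kamath, Steinke and Wu (2019) gives O(α⁻¹ log N). The general Lipschitz extension theorem of Lee and Naor (2005) also has a constant that is linear in the dimension. Soloff, Barber and Willett (2024) obtain stability of bagged estimates with values in Banach spaces, on average over the observation that is removed. Chakraborty, Luo and Barber (2026) study minimax risks under worst-case stability for means and for regression.

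Square roots have appeared in special cases. A subspace of dimension D of a normed space is the range of a projection of norm at most √D (Kadec and Snobar, 1971), and our theorem is a nonlinear statistical counterpart of this fact. Ghazi, Hu, Kumar and Manurangsi (2023) find a square root of the dimension for private sampling from normal distributions with known covariance. Iverson, Kamath, Mouzakis and Smith (2026) give sharp sensitivity lower bounds for estimates of a normal mean. Our lower bound must also cover density estimates that are not normal densities.

Several tools are borrowed.

- The passage by duality from Lipschitz conditions to reversible Markov chains is due to Ball (1992).
- The forward and backward martingales are those of Naor, Peres, Schramm and Sheffield (2006).
- Lemma 1 is a first moment relative of the metric Markov cotype inequality for L₁ that Mendel and Naor (2013) asked about. Smoothing an indicator and then sharpening it is a known device (see Neeman, 2014). We recall the cubic used below from a 2026 OpenAI preprint on the metric Markov cotype of ℓ₁. We cite that work from memory, claim no novelty for the device, and prove everything that we use.
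- The lower bound adapts the fingerprinting method (Bun, Ullman and Vadhan, 2014; Kamath, Li, Singhal and Ullman, 2019). For related linear phenomena in L₁, see Figiel, Johnson and Schechtman (1991).

An extension theorem alone would not suffice, because it would multiply the sampling error by the Lipschitz constant. We have to keep the error within an absolute factor, and to pay only for the local dimension of T.

## 2. Definitions

Let X₁,…,Xₙ be iid with density f on ℝᵈ, and let μₙ be their empirical measure. We write

$$\|g\|=\int|g|,\qquad g(A)=\int_A g,\qquad \operatorname{dist}(f,T)=\inf_{g\in T}\|f-g\|.$$

An estimate is a measurable function fₙ(y; x₁,…,xₙ) that is a density in y. Its **influence** is

$$\gamma(f_n)=\frac n2\,\sup\|f_n(\cdot\,;\mathbf x)-f_n(\cdot\,;\mathbf x')\|,$$

where the supremum is over all pairs of data sets that differ in one observation. So changing a fraction p of the data changes the estimated probability of any set by at most γp. A kernel estimate with a nonnegative kernel and a deterministic smoothing factor has γ ≤ 1. The inequality of McDiarmid (1989) gives

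$$P\big(\|f_n-f\|>E\|f_n-f\|+s\big)\le e^{-ns^2/(2\gamma^2)},\qquad s\ge0. \tag{1}$$

A set of densities is *r-separated* if its distinct members are at distance greater than r. Let D ≥ 1. Following Le Cam and Birgé, we say that a nonempty class T has **dimension at most D above the scale ε** if

$$\#\{b\in S:\|a-b\|\le kr\}\le e^{Dk^2},\qquad a\in S,\quad k=1,2,\dots, \tag{2}$$

for every r ≥ ε and every r-separated subset S of T. Such subsets are finite, since distances between densities do not exceed 2. If the ε-separated subsets of T have at most N points, then (2) holds with D = max(1, log N).

Unless stated otherwise, C denotes an absolute constant whose value may change from line to line.

## 3. The main theorems

The first lemma trades a bound on the movement of a random density over many steps for a much better bound over one step.

**Lemma 1. The basic inequalities.** *Let Y₀, Y₁,… be a stationary reversible Markov chain on a finite set, with transition probabilities P(u,u) ≥ 1/2. Let G assign a density G(u) to each state. For an integer m ≥ 1, put*

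$$\Lambda=E\|G(Y_{2m})-G(Y_0)\|.$$

*Then there is another assignment F of densities to states such that*

A. $E\|F(Y_0)-G(Y_0)\|\le 3\Lambda$;

B. $E\|F(Y_1)-F(Y_0)\|\le 9\Lambda/\sqrt m$.

**Proof.** We may discard states of probability zero. For y ∈ ℝᵈ and τ > 0, define

$$\chi(u)=I_{\{G(u)(y)>\tau\}},\qquad p=P^m\chi,\qquad \nu=E|\chi(Y_{2m})-\chi(Y_0)|.$$

Then ∬ν dτ dy = Λ. Let ⟨·,·⟩ be the inner product for the stationary distribution. By reversibility,

$$\nu=2\langle\chi,(I-P^{2m})\chi\rangle=2E\,p(Y_0)(1-p(Y_0)).$$

The eigenvalues λ of P are in [0,1]. They satisfy 1−λᵐ ≤ 1−λ²ᵐ and λ²ᵐ(1−λ) ≤ (1−λ²ᵐ)/(2m). Therefore

$$E|p(Y_0)-\chi(Y_0)|=2\langle\chi,(I-P^m)\chi\rangle\le\nu,$$

$$E(p(Y_1)-p(Y_0))^2=2\langle\chi,P^{2m}(I-P)\chi\rangle\le\frac{\nu}{2m}.$$

Let φ(x) = 3x² − 2x³, and set

$$H(u)(y)=\int_0^\infty\varphi(p(u))\,d\tau .$$

This is the expected median of three independent copies of G(Yₘ)(y), given Y₀ = u. On [0,1] we have φ(x) ≤ 9x/8 and 1−φ(x) = φ(1−x). Hence |φ(p)−χ| ≤ (9/8)|p−χ|, and integration gives

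$$E\|H(Y_0)-G(Y_0)\|\le 9\Lambda/8 .$$

Since φ′(x) = 6x(1−x),

$$|\varphi(x')-\varphi(x)|\le 6|x'-x|\,x(1-x)+6(x'-x)^2 .$$

Also, E p(Y₀)²(1−p(Y₀))² ≤ ν/8. The Cauchy–Schwarz inequality now yields

$$E|\varphi(p(Y_1))-\varphi(p(Y_0))|\le 6\sqrt{\frac{\nu}{2m}}\sqrt{\frac\nu8}+\frac{3\nu}{m}\le\frac{9\nu}{2\sqrt m}.$$

The bound is linear in ν, so it can be integrated to give E‖H(Y₁)−H(Y₀)‖ ≤ 9Λ/(2√m).

It remains to normalize. Fix a density g₀, and put

$$F=\frac{H}{\max(1,\int H)}+\Big(1-\int H\Big)_+\,g_0 .$$

This operation leaves densities unchanged. It is 2-Lipschitz on the nonnegative functions of integral at most one, and on those of integral at least one. By splitting line segments, it is 2-Lipschitz on all nonnegative integrable functions. Both assertions follow. ∎

**Theorem 1. The square root law.** *Let T have dimension at most D above the scale ε, and let nε² ≥ D. There is an estimate tₙ, depending on T, D and ε, with the following properties.*

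A. $\gamma(t_n)\le C\sqrt D$.

B. *For every density f and every s ≥ 0,*

$$P\big(\|t_n-f\|>C(\operatorname{dist}(f,T)+\varepsilon+s)\big)\le e^{-2ns^2}.$$

*In particular,* $E\|t_n-f\|\le C(\operatorname{dist}(f,T)+\varepsilon)$.

**The conditions of Theorem 1.** Condition (2) and the relation nε² ≥ D are the usual assumptions under which an estimate based on tests has error of order ε. Part A therefore comes at no cost in assumptions or in rate. Every totally bounded class satisfies the conditions with some ε = εₙ → 0. For a class whose dimension is at most D at all scales, we can take ε = √(D/n), with no logarithmic factor.

Some classes can be estimated faster than their dimension suggests, and some need less influence; histograms have γ ≤ 1. The theorem gives what can be guaranteed from the dimension alone. Its proof is in the appendix. We have made no attempt to obtain small constants.

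Next we return to the halo. Let T be closed in L₁ and totally bounded. Choose εₙ → 0 and Dₙ ≤ nεₙ² such that T has dimension at most Dₙ above εₙ, and let tₙ be given by Theorem 1. Let gₙ be a kernel estimate whose kernel is a density, with deterministic smoothing factor h → 0 and nhᵈ → ∞. With C₁ the constant in part B of Theorem 1, define

$$R_n=\sup_{f\in T}E\|g_n-f\|,\qquad q_n=2R_n+C_1\varepsilon_n+(C_1+2)n^{-1/4},$$

$$Z=\operatorname{dist}(g_n,T)+\|t_n-g_n\|,\qquad w=\min\big(1,(Z/q_n-1)_+\big),$$

$$f_n=(1-w)t_n+wg_n .$$

**Theorem 2. The halo with small influence.** *Under these conditions:*

A. $\gamma(f_n)\le C\sqrt{D_n}$.

B. *For all f ∈ T,* $P(f_n\ne t_n)\le 2e^{-\sqrt n/2}$. *Hence* $\sup_{f\in T}E\|f_n-f\|=O(\varepsilon_n)$.

C. *For each f ∉ T there is a c > 0 such that* $P(f_n\ne g_n)\le e^{-cn}$ *for all large n.*

*In particular, fₙ is consistent for all densities.*

**Proof.** The estimate gₙ is consistent for every density (Devroye, 1983). Its risk is a 2-Lipschitz function of f, as we see by coupling each pair of observations maximally. Total boundedness thus implies Rₙ → 0, so qₙ → 0.

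Consider two data sets that differ in one observation. Mark the second by a prime, and assume that Z ≤ Z′. With γ = γ(tₙ), we have Z′−Z ≤ (4+2γ)/n. Moreover,

$$f_n'-f_n=(1-w')(t_n'-t_n)+w'(g_n'-g_n)+(w'-w)(g_n-t_n).$$

The last term vanishes unless Z < 2qₙ, and then its norm is at most 2(Z′−Z). Hence γ(fₙ) ≤ 3γ+5, which proves A.

For f ∈ T we have Z ≤ 2‖gₙ−f‖ + ‖tₙ−f‖. Apply (1) to gₙ and Theorem 1 to tₙ, both with s = n^{−1/4}. This gives P(Z > qₙ) ≤ 2e^{−√n/2}, and B follows because εₙ ≥ n^{−1/2}.

For f ∉ T, put δ = dist(f,T) > 0. Then Z ≥ δ − ‖gₙ−f‖. For large n we have 2qₙ ≤ δ/2 and E‖gₙ−f‖ ≤ δ/4. By (1), P(Z < 2qₙ) ≤ e^{−nδ²/32}. ∎

## 4. Example 1: Choosing among finitely many densities

Let T consist of N ≥ 2 arbitrary densities. Theorem 1 gives an estimate such that, for all f,

$$E\|t_n-f\|\le C\Big(\min_{g\in T}\|g-f\|+\sqrt{\frac{\log N}{n}}\Big),\qquad \gamma(t_n)\le C\sqrt{\log N}. \tag{3}$$

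Up to the constant, the first inequality is the one known for the minimum distance estimate (Devroye and Lugosi, 2001). The second does not involve n or the accuracy. The estimate need not be a member of T, or even a mixture of members, because the proof takes pointwise medians.

Parametric classes are handled just as easily. If T lies in a linear space of dimension p, a volume argument bounds the left side of (2) by (2k+1)ᵖ. We obtain error O(√(p/n)) on T with influence O(√p).

For mixtures of p normal densities on ℝᵈ with identity covariance and means in the unit ball, ε-separated sets have at most (C/ε)^{p(d+1)} points when ε ≤ 1. For n ≥ 2 we obtain error O(√(pd log n/n)) with influence O(√(pd log n)).

## 5. A case study: The normal density

Let f_θ be the normal density on ℝᵈ with mean θ and identity covariance, and let T_d = {f_θ : |θ| ≤ 1}. This class, and two others built from it, show that Theorem 1 cannot be improved.

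**Theorem 3. The square root is necessary.** *Let A ≥ 1.*

A. *The class T_d has dimension at most 2d at all scales. If d ≥ 32, n ≥ (144A)²d and* $\sup_{f\in T_d}E\|f_n-f\|\le A\sqrt{d/n}$, *then*

$$\gamma(f_n)\ge\frac{\sqrt d}{4+8\sqrt{\log(144A)}} .$$

B. *Let β > 0 and εₙ = n^{−β/(2β+1)}. There is a compact class T of densities on [0,1] on which Theorem 1 gives error O(εₙ) with influence O(√n εₙ). Every estimate with maximal expected error at most Aεₙ on T satisfies*

$$\gamma(f_n)\ge c\sqrt n\,\varepsilon_n$$

*when n is large. Here c > 0 depends only on A and β.*

C. *There are positive constants c and K, depending only on A, with the following property. For d ≥ 32 and n ≥ Kd, there is a set of N ≥ 2ᵈ densities for which every estimate satisfying the first inequality in (3), with A in place of C, has influence at least c√(log N).*

Thus the law is sharp for parametric classes, for finite classes, and at every polynomial rate slower than n^{−1/2}.

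## 6. Appendix: The proofs of Theorems 1 and 3

In Sections 6.1–6.4 we replace ε by 16ε. This preserves (2), affects only the constants, and allows us to assume that nε² ≥ 256D.

### 6.1. A maximal inequality

**Lemma 2.** *Let S ⊂ T be r-separated, with r ≥ ε, and let a ∈ S. Suppose that the random variables ξ_b, b ∈ S, satisfy P(ξ_b > x) ≤ exp(−x²/(2σ²)) for x ≥ 0, and that λ = r²/(1024σ²) ≥ D. Then*

$$W=\max_{b\in S}\big(\xi_b-\|a-b\|/16\big)$$

*satisfies EW ≤ r/8 and*

$$P(W>r/16+s)\le 2e^{-\lambda}e^{-s^2/(2\sigma^2)},\qquad s\ge0 .$$

**Proof.** Group the points b according to (k−1)r ≤ ‖a−b‖ ≤ kr. By (2), the probability is at most

$$\sum_{k\ge1}e^{Dk^2}\exp\Big(-\frac{(kr/16+s)^2}{2\sigma^2}\Big)\le e^{-s^2/(2\sigma^2)}\sum_{k\ge1}e^{-\lambda k^2}.$$

The last sum is at most 2e^{−λ}, since λ ≥ 1. Integration gives EW ≤ r/16 + σ ≤ r/8. ∎

### 6.2. The preliminary estimates

Put r_j = 2ʲε for j ≥ 0. Choose nested sets S₀ ⊃ S₁ ⊃ ⋯ such that S_j is a maximal r_j-separated subset of T. To do so, start with a single point at the scales r_j ≥ 2 and enlarge the set as j decreases. Every member of T is within r_j of S_j.

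For distinct a, b ∈ S₀, choose sets A_{ab} with

$$\{a>b\}\subset A_{ab}\subset\{a\ge b\},\qquad A_{ba}=A_{ab}^c ,$$

and put A_{aa} = ∅. Then a(A_{ab}) − b(A_{ab}) = ‖a−b‖/2.

The data will be used only through the vector u with coordinates u_{ab} = μₙ(A_{ab}). Let V be the finite set of all possible values of this vector. Call u and v *adjacent* if they arise from data sets that differ in one observation. In that case all their coordinates differ by at most 1/n.

For j ≥ 1 and a ∈ S_j, define

$$M_j(a,u)=\max_{b\in S_{j-1}}\big(a(A_{ab})-u_{ab}-\|a-b\|/8\big).$$

This lies in [0,1], as the choice b = a gives zero. Let a_j(u) minimize M_j(a,u) over S_j, and call the minimum M_j(u).

If a ∈ S_j, b ∈ S_k and |j−k| ≤ 1, then for all u, v ∈ V,

$$\|a-b\|/4\le M_j(a,u)+M_k(b,v)+u_{ab}-v_{ab}. \tag{4}$$

This is trivial for a = b. Otherwise, note that b ∈ S_{j−1} and a ∈ S_{k−1}, and add the inequalities

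$$a(A_{ab})-u_{ab}\le M_j(a,u)+\|a-b\|/8,$$

$$v_{ab}-b(A_{ab})\le M_k(b,v)+\|a-b\|/8 .$$

The scale at which the data fit T is measured by

$$\rho(u)=\max\Big(r_1,\ \sup_{j\ge1}\big(M_j(u)-r_j\big)\Big).$$

For adjacent u and v we have |ρ(u)−ρ(v)| ≤ 1/n ≤ ε. Let V_j = {u : ρ(u) ≤ 3r_j}. Then

$$M_j(u)\le 4r_j,\qquad u\in V_j. \tag{5}$$

**Lemma 3.** *Let u be computed from a sample from f, let δ = dist(f,T), and let s ≥ 0. With probability at least 1 − exp(−2ns²),*

$$\rho(u)\le r_1+\delta/2+s,\qquad \|a_j(u)-f\|\le 5\delta+9r_j+8s\quad\text{for all }j\ge1 .$$

**Proof.** Choose $a_j^*\in S_j$ with $\|a_j^*-f\|\le\delta+r_j$. Apply Lemma 2 to S_{j−1}, with center $a=a_j^*$ and ξ_b = f(A_{ab}) − u_{ab}. Hoeffding's inequality allows σ² = 1/(4n), so that

$$\lambda=nr_{j-1}^2/256\ge4^{j-1}D .$$

Since $\sum_{j\ge1}2\exp(-4^{j-1})<1$, with the stated probability we have, for all j,

$$M_j(a_j^*,u)\le(\delta+r_j)/2+r_{j-1}/16+s\le\delta/2+r_j+s .$$

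This proves the bound on ρ. By (4) with v = u, we also have $\|a_j(u)-a_j^*\|\le8M_j(a_j^*,u)$, which gives the second bound. ∎

### 6.3. Smoothing at one scale

**Lemma 4.** *For each j ≥ 1 there are densities F_j(u), u ∈ V_j, such that*

$$\|F_j(u)-a_j(u)\|\le Cr_j,\qquad \|F_j(u)-F_j(v)\|\le C\sqrt D/n,$$

*the second inequality holding whenever u, v ∈ V_j are adjacent.*

**Proof.** Write r = r_j, and assume that V_j is not empty. Put m = ⌊n²r²/(1024D)⌋. Since nr² ≥ 1024D, we have m ≥ 1, and hence

$$r/\sqrt m\le C\sqrt D/n. \tag{6}$$

*Step 1: a reversible chain moves the preliminary estimate slowly.* Let (Y_i) be any stationary reversible chain on V_j that either stays in place or moves to an adjacent state. We claim that

$$E\|a_j(Y_{2m})-a_j(Y_0)\|\le66r. \tag{7}$$

The states are vectors, so we can define e(u) = E(Y₁ | Y₀ = u) and

$$\Phi=\sum_i\big(Y_{i+1}-e(Y_i)\big),\qquad B=\sum_i\big(Y_{i-1}-e(Y_i)\big),$$

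where i runs through 1, 3, …, 2m−1. Then Y₀ − Y_{2m} = B − Φ.

Given Y₀, each coordinate of Φ is a sum of m martingale differences, each confined to a predictable interval of length 2/n. By the Azuma–Hoeffding inequality, that coordinate and its negative satisfy the tail condition of Lemma 2 with σ² = m/n². By reversibility, the same holds for the coordinates of B given Y_{2m}. Our choice of m ensures that r²/(1024σ²) ≥ D.

Put a = a_j(Y₀) and b = a_j(Y_{2m}). By (4) and (5),

$$\|a-b\|/4\le 8r+B_{ab}-\Phi_{ab}.$$

Subtracting ‖a−b‖/8 from both sides gives

$$\frac{\|a-b\|}{8}\le 8r+\max_{b'\in S_j}\Big(-\Phi_{ab'}-\frac{\|a-b'\|}{16}\Big)+\max_{a'\in S_j}\Big(B_{a'b}-\frac{\|a'-b\|}{16}\Big).$$

The center a of the first maximum is determined by Y₀, and the center b of the second by Y_{2m}. Lemma 2 therefore applies conditionally to each maximum, and bounds each expectation by r/8. This proves (7).

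*Step 2: duality.* The assignments F of densities to the points of V_j form a convex set. On it consider the finitely many convex functionals

$$\psi_u(F)=\frac{\|F(u)-a_j(u)\|}{r},\qquad \psi_{uv}(F)=\frac{n\|F(u)-F(v)\|}{\sqrt D}.$$

There is one for each u ∈ V_j, and one for each unordered pair of distinct adjacent states in V_j.

It suffices to find an absolute constant C₂ such that, for all nonnegative weights w_u, w_{uv} of total sum one, some F satisfies

$$\sum_uw_u\psi_u(F)+\sum_{\{u,v\}}w_{uv}\psi_{uv}(F)\le C_2. \tag{8}$$

Indeed, the vectors that strictly dominate (ψ_u(F), ψ_{uv}(F)) for some F form an open, convex, upward closed subset of a Euclidean space. If this set did not contain (C₂+1,…,C₂+1), a separating hyperplane would provide weights that violate (8).

Given the weights, put

$$Q=\sum_uw_u+4\sum_{\{u,v\}}w_{uv}\le4,\qquad \pi(u)=\frac1Q\Big(w_u+2\sum_vw_{uv}\Big).$$

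On the support of π, let P(u,v) = w_{uv}/(Qπ(u)) for distinct adjacent states, and put the remaining probability on P(u,u). This chain is reversible for π, and P(u,u) ≥ 1/2. The left side of (8) is at most

$$\frac Qr\,E\|F(Y_0)-a_j(Y_0)\|+\frac{Qn}{2\sqrt D}\,E\|F(Y_1)-F(Y_0)\| .$$

Take F from Lemma 1, with G = a_j. By (7), Λ ≤ 66r. By (6), both terms are then bounded by absolute constants. ∎

### 6.4. The proof of Theorem 1

We interpolate between the scales. For x ∈ [r_j, r_{j+1}], j ≥ 1, and for u with ρ(u) ≤ x + ε, define

$$\Psi(x,u)=\frac{r_{j+1}-x}{r_j}\,F_j(u)+\frac{x-r_j}{r_j}\,F_{j+1}(u).$$

Here ρ(u) ≤ 3r_j, so u belongs to both V_j and V_{j+1}. The definitions agree at common endpoints. Our estimate is

$$t_n=\Psi(\rho(u),u).$$

It is a density, and it is measurable because it is a function of the finitely valued statistic u.

By (4) and (5), ‖a_j(u)−a_{j+1}(u)‖ ≤ 48r_j for u ∈ V_j. Lemma 4 then gives ‖F_j(u)−F_{j+1}(u)‖ ≤ Cr_j. Consequently Ψ(x,u) is C-Lipschitz in x wherever it is defined.

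If u and v are adjacent, Ψ(x,v) is defined for all x between ρ(u) and ρ(v). Therefore

$$\begin{aligned}
\|\Psi(\rho(u),u)-\Psi(\rho(v),v)\|
&\le\|\Psi(\rho(u),u)-\Psi(\rho(u),v)\|+C|\rho(u)-\rho(v)|\\
&\le C\sqrt D/n+C/n .
\end{aligned}$$

This proves A.

The estimate is a convex combination of densities F_j(u) with r_j ≤ 2ρ(u). On the event of Lemma 3, each of them satisfies

$$\|F_j(u)-f\|\le Cr_j+5\delta+9r_j+8s\le C(\delta+\varepsilon+s).$$

This is the probability bound in B. Integrating it and using n^{−1/2} ≤ ε gives the bound on the expectation. ∎

### 6.5. A lower bound for normal densities

**Lemma 5.** *Let d ≥ 32 and 0 < r ≤ 1. If E‖fₙ−f_θ‖ ≤ r/144 for all |θ| ≤ r, then*

$$(1+L)\,\gamma(f_n)\ge\frac{\sqrt d}{4},\qquad\text{where }L=\sqrt{2\log^+(nr^2/d)} .$$

**Proof.** Put κ = r/12 and z = y − θ. Let G(y) be fₙ(y) − f_θ(y), clipped to the interval [−κf_θ(y), κf_θ(y)]. Define

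$$U(z)=\frac{z}{\max(|z|,\sqrt d)} .$$

This vector field is Lipschitz, with |U| ≤ 1 and 0 ≤ div U ≤ √d almost everywhere. Also,

$$\big|\langle z,U\rangle-\sqrt d\,\big|\le\frac{\big||z|^2-d\big|}{\sqrt d},$$

and the right side has integral at most √2 against f_θ.

Give θ the density π proportional to (1−|θ|/r)₊, for which ∫|∇π| = (d+1)/r. We bound

$$J=\int\pi(\theta)\,E_\theta\int G(y)\sum_i\langle X_i-\theta,U(z)\rangle\,dy\,d\theta$$

from both sides.

*Lower bound.* For fixed data and y, the vector field

$$\theta\mapsto\pi(\theta)\prod_if_\theta(x_i)\,G(y)\,U(y-\theta)$$

is Lipschitz and has compact support. Its divergence thus integrates to zero. Integrating also over y and the data gives

$$J=\int E_\theta\int\Big(-\pi\langle\nabla_\theta G,U\rangle+\pi G\operatorname{div}U-G\langle\nabla\pi,U\rangle\Big)\,dy\,d\theta .$$

Fubini's theorem applies because |G| ≤ κf_θ and |∇_θG| ≤ |z|f_θ.

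Let B be the set of y where clipping occurs. Markov's inequality gives E f_θ(B) ≤ 1/12. Almost everywhere, −∇_θG equals zf_θ off B and ±κzf_θ on B. The first term therefore contributes at least (5/6)√d − √2.

The second term contributes at most √d/144 in absolute value. For a unit vector v we have |⟨v,U⟩| ≤ |⟨v,z⟩|/√d. So the third term contributes at most κ(d+1)/(r√d) ≤ √d/6 in absolute value. Hence

$$J\ge\frac{95}{144}\sqrt d-\sqrt2. \tag{9}$$

*Upper bound.* Fix θ and y ≠ θ. Then ⟨X_i−θ,U⟩ = |U|Z_i, where the Z_i are independent standard normal variables. Write Z_i = c_i + e_i, where c_i is Z_i clipped to [−L,L]. The e_i are centered, and

$$Ee_i^2=\frac2{\sqrt{2\pi}}\int_0^\infty x^2e^{-(x+L)^2/2}\,dx\le e^{-L^2/2}.$$

It follows that

$$\Big|E\,G(y)\sum_ie_i\Big|\le\kappa f_\theta(y)\sqrt n\,e^{-L^2/4}\le f_\theta(y)\frac{\sqrt d}{12}. \tag{10}$$

For an event A of probability p ≤ 1/2, we have

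$$|E\,I_Ac_i|\le\min(Lp,1/2)\le(1-p)Lp+p/2\le(L+1)p(1-p).$$

By taking complements, the bound (L+1)p(1−p) holds for all p. Condition on the observations other than X_i, and integrate this bound over the level sets of G(y). We obtain

$$|E\,G(y)c_i|\le\frac{L+1}{2}\,E|G(y)-G^{(i)}(y)|,$$

where G⁽ⁱ⁾ is computed with an independent copy of X_i. Clipping is a contraction, so ‖G−G⁽ⁱ⁾‖ ≤ 2γ(fₙ)/n. Summing over i, integrating over y and using (10), we find

$$J\le(L+1)\gamma(f_n)+\sqrt d/12 .$$

Together with (9), this gives (L+1)γ(fₙ) ≥ √d/2 − √2, which is at least √d/4 for d ≥ 32. ∎

### 6.6. The proof of Theorem 3

**A.** Let Z be standard normal. Then ‖f_θ−f_θ′‖ = 2P(|Z| ≤ |θ−θ′|/2), which lies between |θ−θ′|/2 and |θ−θ′| on the unit ball. A volume argument bounds the left side of (2) by (4k+1)ᵈ ≤ exp(2dk²). For the lower bound, apply Lemma 5 with r = 144A√(d/n).

**B.** Let ξ₁, ξ₂,… be independent standard normal variables defined on [0,1] with Lebesgue measure. Let T consist of the densities

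$$p_\theta=\exp\Big(\sum_j\theta_j\xi_j-|\theta|^2/2\Big),\qquad\sum_jj^{2\beta}\theta_j^2\le1 .$$

Pinsker's inequality gives ‖p_θ−p_θ′‖ ≤ |θ−θ′|. Thus T is compact. By the classical entropy bound for ellipsoids (Kolmogorov and Tikhomirov, 1961), the logarithm of the size of an ε-separated subset is O(ε^{−1/β}). Since nεₙ² = εₙ^{−1/β}, Theorem 1 applies with D = O(nεₙ²) and with ε a multiple of εₙ.

The ellipsoid contains the ball of radius d^{−β} in the first d coordinates. An estimate for T yields an estimate for the corresponding normal class on ℝᵈ, as follows.

1. Given normal observations X_i, draw points of [0,1] from the conditional distribution of Lebesgue measure given (ξ₁,…,ξ_d) = X_i. If X_i has density f_θ, these points have density p_θ.
2. Apply the estimate to these points.
3. Take the image of the result under (ξ₁,…,ξ_d), and average over the auxiliary randomness.

Taking images and averaging are contractions in L₁. So neither the risk nor the influence increases.

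Now take r = 144Aεₙ and d = ⌊r^{−1/β}⌋. For large n we have d ≥ 32 and r ≤ d^{−β} ≤ 1. The ratio nr²/d is bounded in terms of A and β, and d is of order nεₙ². Lemma 5 gives the assertion.

**C.** Put ℓ = log(1+576A), K = (288A)²ℓ and r = √(Kd/n) ≤ 1. The Euclidean ball of radius r has a net of mesh r/(288A) with 2ᵈ ≤ N ≤ e^{ℓd} points. Take the corresponding N normal densities.

An estimate that satisfies the assumed inequality has risk at most r/288 + r/288 = r/144 at every f_θ with |θ| ≤ r. Since nr²/d = K, Lemma 5 gives

$$\gamma(f_n)\ge\frac{\sqrt d}{4(1+\sqrt{2\log K})}\ge c\sqrt{\log N}. \qquad ∎$$

## References

Ball, K. (1992). Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* **2**, 137–172.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273–325.

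Bun, M., Kamath, G., Steinke, T. and Wu, Z. S. (2019). Private hypothesis selection. *Adv. Neural Inf. Process. Syst.* **32**.

Bun, M., Ullman, J. and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *Proc. 46th ACM Symp. Theory of Computing*.

Chakraborty, A., Luo, Y. and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.

Devroye, L. (1983). The equivalence of weak, strong and complete convergence in L₁ for kernel density estimates. *Ann. Statist.* **11**, 896–904.

Devroye, L. (1989). Nonparametric density estimates with improved performance on given sets of densities. *Statistics* **20**, 357–376.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer, New York.

Figiel, T., Johnson, W. B. and Schechtman, G. (1991). Factorizations of natural embeddings of ℓₚⁿ into Lᵣ, II. *Pacific J. Math.* **150**, 261–277.

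Ghazi, B., Hu, X., Kumar, R. and Manurangsi, P. (2023). On differentially private sampling from Gaussian and product distributions. arXiv:2306.12549.

Iverson, V., Kamath, G., Mouzakis, A. and Smith, A. (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.

Kadec, M. I. and Snobar, M. G. (1971). Certain functionals on the Minkowski compactum. *Mat. Zametki* **10**, 453–457.

Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional distributions. *Proc. 32nd Conf. Learning Theory*. arXiv:1805.00216.

Kolmogorov, A. N. and Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in function spaces. *Amer. Math. Soc. Transl.* (2) **17**, 277–364.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.

Lee, J. R. and Naor, A. (2005). Extending Lipschitz functions via random metric partitions. *Invent. Math.* **160**, 59–95.

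McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Mendel, M. and Naor, A. (2013). Spectral calculus and Lipschitz extension for barycentric metric spaces. *Anal. Geom. Metr. Spaces* **1**, 163–199.

Naor, A., Peres, Y., Schramm, O. and Sheffield, S. (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* **134**, 165–197.

Neeman, J. (2014). Testing surface area with arbitrary accuracy. *Proc. 46th ACM Symp. Theory of Computing*.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**, 768–774.
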